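# Spectral-norm nearness problems for symmetric and semidefinite matrices with a submatrix constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Dai determined the least-squares solutions of $X^TAX=B$, $X\in\mathbb R^{n\times p}$, among symmetric matrices with a prescribed $r\times r$ leading block $A_0$, and the one nearest to a given symmetric $\tilde A$ in the Frobenius norm. We solve two problems of this kind exactly in the spectral norm, with no rank assumption on $X$. First, for positive semidefinite $A_0$, we minimize the residual over positive semidefinite $A$. Second, we find a least-squares solution nearest to $\tilde A$. Each minimum is expressed through the extreme eigenvalues of an explicit one-parameter family of matrices. In the second problem, the correction with lexicographically least singular values is unique, and we construct it as a sum of at most $r+p$ terms of rank at most two. We also give a necessary and sufficient condition for a least-squares solution to exist between two given matrices in the Löwner order.

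*MSC:* 65F18; 15A24; 15A60

*Keywords:* Submatrix constraint; Spectral norm; Positive semidefinite matrix; Best approximation; Model updating

## 1. Introduction

We write $\mathrm{SR}^{n\times n}$ for the real symmetric matrices of order $n$, $A^+$ for the Moore–Penrose inverse, and $A([1,r])$ for the leading principal submatrix of order $r$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\rho$ for the spectral radius. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. For $c\in[-1,1]$ we always put $s=\sqrt{1-c^2}$. Blocks of order zero are omitted and have norm zero. The matrix $X\in\mathbb R^{n\times p}$ is split into its first $r$ rows $X_1$ and its remaining rows $X_2$.

In finite element model updating, an analytical mass or stiffness matrix $\tilde A$ is corrected so that the measured modes $X$ satisfy an orthogonality relation $X^TAX=B$ [3]. If part of the model is reliable, the corresponding block should be kept. Yuan and Dai [16] described the set

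$$S_E=\operatorname{argmin}\{\|X^TAX-B\|_F:\ A\in\mathrm{SR}^{n\times n},\ A([1,r])=A_0\}.$$

For $\tilde A([1,r])=A_0$, they also found the member of $S_E$ nearest to $\tilde A$ in the Frobenius norm. However, it is the spectral norm of a correction that gives the sharp uniform bound on the movement of eigenvalues. In that norm their correction can exceed the optimal one by an arbitrarily large factor, and it can destroy definiteness when the optimal one does not (Section 5).

Frobenius-norm formulas are also known for pairs of congruence equations [9] and for several generalized nearness problems [8]. Wang, Li and Lim [13] recently extended the latter work, treating the other Schatten norms by iteration; see [11] for a survey of the field. Classical exact results in the spectral norm include norm-preserving dilation [4], which has been applied to structured solutions of $AX=B$ [1], and semidefinite approximation without further constraints [7]. The following two problems can be treated numerically as semidefinite programs, but to our knowledge they have not been solved analytically.

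**Problem I.** For $X\in\mathbb R^{n\times p}$, $B\in\mathrm{SR}^{p\times p}$ and $A_0\succeq0$ of order $r$, minimize $\|X^TAX-B\|$ subject to $A\succeq0$ and $A([1,r])=A_0$.

**Problem II.** For $X\in\mathbb R^{n\times p}$ and arbitrary symmetric $B$, $A_0$, $\tilde A$, minimize $\|A-\tilde A\|$ over $A\in S_E$.

We determine the minimum and construct a minimizer for both. For instance, let $B_*$ be the common value of $X^TAX$ on $S_E$. Under the hypothesis $\tilde A([1,r])=A_0$ of [16], we prove that

$$\min_{A\in S_E}\|A-\tilde A\|=\sup_{0<c\le1}\rho\Big(\big(cX_1^TX_1+c^{-1}X_2^TX_2\big)^+\big(B_*-X^T\tilde AX\big)\Big).\tag{1}$$

Both solutions rest on a criterion for two congruence constraints to be solvable in a matrix interval. We derive it from Ando's theorem on the numerical radius [2]. The criterion has two relatives in other fields. Its inequality case with identity coefficient matrices is essentially the test for joint measurability of two binary quantum measurements [14]. Its equality case is closely related to the splitting of bilinear forms in the Grothendieck theorem for operator spaces [6,12]. Lexicographic minimization of singular values by successive deflation is an idea from superoptimal approximation [15], and the uniqueness of such strict approximants is known in general [17]. Our contribution on this point is the explicit deflation step for Problem II.

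Section 2 proves the criterion. Section 3 solves Problem I. Section 4 solves Problem II and treats two-sided bounds and a weighted semidefinite version. Section 5 gives an algorithm and examples.

## 2. The solution of an auxiliary problem

We need two lemmas. The first is Ando's theorem [2] in a form allowing singular matrices, and we include its short proof.

**Lemma 1.** *Let $Q\in\mathrm{SR}^{m\times m}$ and $T\in\mathbb R^{m\times m}$ satisfy $Q+zT+\bar zT^T\succeq0$ for all complex $z$ with $|z|=1$. Then the sequence*

$$Y_0=Q,\qquad Y_{j+1}=Q-TY_j^+T^T\tag{2}$$

*decreases to a limit $Y$, and*

$$\begin{bmatrix}Q-Y&T\\T^T&Y\end{bmatrix}\succeq0.\tag{3}$$

**Proof.** The real form

$$\varphi_j(x_0,\dots,x_j)=\sum_{i=0}^jx_i^TQx_i+2\sum_{i=0}^{j-1}x_i^TTx_{i+1}$$

is the mean over the unit circle of $x(z)^*(Q+zT+\bar zT^T)x(z)$, where $x(z)=\sum_i x_iz^{-i}$. Hence $\varphi_j\ge0$.

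We claim that $x_0^TY_jx_0=\min_{x_1,\dots,x_j}\varphi_j$. This is clear for $j=0$. If it holds for $j$, minimizing $\varphi_{j+1}$ over $x_2,\dots,x_{j+1}$ leaves the nonnegative form
$$x_0^TQx_0+2x_0^TTx_1+x_1^TY_jx_1,$$
whose minimum over $x_1$ is $x_0^TY_{j+1}x_0$. This proves the claim and shows that

$$\begin{bmatrix}Q-Y_{j+1}&T\\T^T&Y_j\end{bmatrix}\succeq0.$$

Taking $x_{j+1}=0$ gives $0\preceq Y_{j+1}\preceq Y_j$. So the limit exists and satisfies (3). ∎

**Lemma 2.** *Let $N\succeq0$ and $-Z^TNZ\preceq M\preceq Z^TNZ$. Then*

$$E=\mathcal L_{N,Z}(M):=NZ(Z^TNZ)^+M(Z^TNZ)^+Z^TN$$

*satisfies $Z^TEZ=M$ and $-N\preceq E\preceq N$. If $M\succeq0$, then $E\succeq0$.*

**Proof.** Since $0\preceq Z^TNZ+M\preceq2Z^TNZ$, the matrix $M$ vanishes on the kernel of $Z^TNZ$. This gives $Z^TEZ=M$. Next,
$$\pm E\preceq NZ(Z^TNZ)^+Z^TN=N^{1/2}PN^{1/2}\preceq N,$$
where $P$ is the orthogonal projector onto the range of $N^{1/2}Z$. The last assertion is clear. ∎

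Now let $N\succeq0$ have order $n$, and let $U\in\mathbb R^{n\times k}$, $V\in\mathbb R^{n\times l}$, $C\in\mathrm{SR}^{k\times k}$, $D\in\mathrm{SR}^{l\times l}$. We look for a symmetric $E$ with $-N\preceq E\preceq N$ that satisfies one of the following systems:

- (a) $U^TEU=C$ and $V^TEV=D$;
- (b) $U^TEU\preceq C$ and $V^TEV\succeq D$;
- (c) $U^TEU=C$ and $V^TEV\succeq D$.

Put

$$Z=[U,V],\qquad Z^TNZ=\begin{bmatrix}N_1&G\\G^T&N_2\end{bmatrix},\qquad\Psi(c)=\begin{bmatrix}N_1+cC&sG\\sG^T&N_2-cD\end{bmatrix}.\tag{4}$$

*Necessary conditions.* With $Z_c=\big[\sqrt{(1+c)/2}\,U,\ \sqrt{(1-c)/2}\,V\big]$, every symmetric $E$ satisfies

$$\Psi(c)=Z_c^T(N+E)Z_c+Z_{-c}^T(N-E)Z_{-c}+c\operatorname{diag}(C-U^TEU,\ V^TEV-D).$$

Thus (a) requires $\Psi\succeq0$ on $[-1,1]$, while (b) and (c) require $\Psi\succeq0$ on $[0,1]$. Clearly (c) also requires $C\preceq N_1$. We show that these conditions suffice. Below, $Y$ is partitioned like $\Psi$.

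*System (a).* Suppose that $\Psi\succeq0$ on $[-1,1]$, and take

$$Q=2\begin{bmatrix}N_1&0\\0&N_2\end{bmatrix},\qquad T=\begin{bmatrix}C&G\\-G^T&-D\end{bmatrix}.\tag{5}$$

For $|z|=1$, a block diagonal unitary similarity carries $Q+zT+\bar zT^T$ to $2\Psi(\operatorname{Re}z)$. So Lemma 1 supplies $Y$. Put

$$M=\begin{bmatrix}C&Y_{12}\\Y_{12}^T&D\end{bmatrix},\qquad E=\mathcal L_{N,Z}(M).\tag{6}$$

For $\varepsilon=\pm1$, the quadratic form of (3) at the vector $(u,-\varepsilon v,\varepsilon u,v)$ equals

$$2\begin{bmatrix}u\\v\end{bmatrix}^T(Z^TNZ+\varepsilon M)\begin{bmatrix}u\\v\end{bmatrix}.$$

Hence $\pm M\preceq Z^TNZ$. By Lemma 2, $E$ lies in the interval and solves (a).

*System (b).* Suppose that $\Psi\succeq0$ on $[0,1]$, and take

$$Q=\begin{bmatrix}\frac12(3N_1+C)&G\\G^T&\frac12(3N_2-D)\end{bmatrix},\qquad T=\begin{bmatrix}\frac14(N_1-C)&G\\0&\frac14(N_2+D)\end{bmatrix}.\tag{7}$$

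For $|z|=1$ let $\xi=(1+\operatorname{Re}z)/2\in[0,1]$. Then

$$Q+zT+\bar zT^T=\begin{bmatrix}(1+\xi)N_1+(1-\xi)C&(1+z)G\\(1+\bar z)G^T&(1+\xi)N_2-(1-\xi)D\end{bmatrix}.\tag{8}$$

Since $|1+z|=2\sqrt\xi$, this matrix is unitarily similar to $(1+\xi)\Psi\big(\frac{1-\xi}{1+\xi}\big)\succeq0$. Lemma 1 again supplies $Y$.

Factor the matrix (3) as $H^TH$, where $H=[H_1,H_2,H_3,H_4]$ has block widths $k,l,k,l$. The zero block of $T$ gives $H_2^TH_3=0$. Let $F=[H_1+H_3,\ H_2+H_4]$. Taking $z=1$ and $z=-1$ in (8), we obtain

$$F^TF=2Z^TNZ,$$
$$(H_1-H_3)^T(H_1-H_3)=N_1+C,\qquad(H_2-H_4)^T(H_2-H_4)=N_2-D.$$

Let $P$ be the orthogonal projector onto the range of $H_3$, and define

$$M=Z^TNZ-F^TPF=F^T(I-P)F-Z^TNZ.$$

The two expressions show that $\pm M\preceq Z^TNZ$. Since $(I-P)H_3=0$ and $PH_2=0$, they also give

$$M_{11}=(H_1-H_3)^T(I-P)(H_1-H_3)-N_1\preceq C,$$
$$M_{22}=N_2-(H_2-H_4)^TP(H_2-H_4)\succeq D.$$

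Finally, $H_3^TH_3=Y_{11}$ and $H_3^TF=[\,Y_{11}+\frac14(N_1-C),\ Y_{12}\,]=:J$. By Lemma 2, a solution of (b) in the interval is therefore

$$E=\mathcal L_{N,Z}\big(Z^TNZ-J^TY_{11}^+J\big).\tag{9}$$

*System (c).* Suppose in addition that $C\preceq N_1$, and let $E$ be given by (9). Then $0\preceq C-U^TEU\preceq U^T(N-E)U$. By Lemma 2,

$$E'=E+\mathcal L_{N-E,U}(C-U^TEU)\tag{10}$$

satisfies $E\preceq E'\preceq N$ and $U^TE'U=C$. Also $V^TE'V\succeq V^TEV\succeq D$, so $E'$ solves (c).

The three constructions establish the following criterion.

**Theorem 1.** *Let $N\succeq0$, let $U,V$ be arbitrary, let $C,D$ be symmetric, and define $\Psi$ by (4). Among symmetric matrices $E$ with $-N\preceq E\preceq N$:*

1. *System (a) is solvable if and only if $\Psi(c)\succeq0$ for $-1\le c\le1$. A solution is then given by (2), (5), (6).*
2. *System (b) is solvable if and only if $\Psi(c)\succeq0$ for $0\le c\le1$. A solution is then given by (2), (7), (9).*
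3. *System (c) is solvable if and only if $C\preceq U^TNU$ and $\Psi(c)\succeq0$ for $0\le c\le1$. A solution is then given by (10).*

The constructions use only (3), so any symmetric $Y$ satisfying (3) will do. In particular, one may take a positive definite solution of $Y+TY^{-1}T^T=Q$ when there is one. See [5,10] for the theory and fast solution of that equation.

## 3. The solution of Problem I

Let the columns of $W\in\mathbb R^{p\times k}$ be an orthonormal basis of $\ker X_2$, so that $X_2^+X_2=I-WW^T$. Put

$$C_0=W^TX_1^TA_0X_1W,\qquad C=C_0-W^TBW.\tag{11}$$

If $A\succeq0$ and $A([1,r])=A_0$, then $M=X^TAX$ satisfies

$$M\succeq0,\qquad W^TMW=C_0.\tag{12}$$

Conversely, let $M$ satisfy (12), and define

$$S=A_0^{1/2}X_1,\qquad S_1=SWC_0^+W^TM,\qquad M_1=M-S_1^TS_1.$$

Because $(SW)^T(SW)=C_0$, we have $S_1W=SW$ and
$$S_1^TS_1=MW(W^TMW)^+W^TM\preceq M.$$
Thus $M_1\succeq0$ and $W^TM_1W=0$, whence $M_1W=0$. With $K=(S_1-S)X_2^+$, set

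$$A=[A_0^{1/2},K]^T[A_0^{1/2},K]+\operatorname{diag}\big(0,\ (X_2^+)^TM_1X_2^+\big).\tag{13}$$

This matrix is positive semidefinite and has leading block $A_0$. Since $KX_2=S_1-S$, it satisfies $X^TAX=S_1^TS_1+M_1=M$. So (12) describes exactly the attainable values of $X^TAX$.

Write $M=B+E$ and let $t\ge0$. A residual of norm at most $t$ is attainable if and only if some $E$ satisfies

$$-tI\preceq E\preceq tI,\qquad W^TEW=C,\qquad E\succeq-B.$$

This is system (c) with $N=tI_p$, $U=W$, $V=I_p$ and $D=-B$. By Theorem 1, it is solvable exactly when $C\preceq tI$ and

$$t\begin{bmatrix}I_k&sW^T\\sW&I_p\end{bmatrix}+c\begin{bmatrix}C&0\\0&B\end{bmatrix}\succeq0\qquad(0\le c\le1).\tag{14}$$

For $c=0$ this holds automatically. For $c>0$ the coefficient of $t$ is positive definite, and for $c=1$ the condition includes $C\succeq-tI$. Some $t$ is feasible, since $\operatorname{diag}(A_0,0)$ satisfies the constraints of Problem I. We arrive at the following theorem.

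**Theorem 2.** *Let $X\in\mathbb R^{n\times p}$, $B\in\mathrm{SR}^{p\times p}$ and $A_0\succeq0$, and let $W,C$ be as in (11). The minimum in Problem I is attained and equals*

$$e=\max\left\{\|C\|,\ \sup_{0<c\le1}c\,\lambda_{\max}\left(-\begin{bmatrix}I_k&sW^T\\sW&I_p\end{bmatrix}^{-1}\begin{bmatrix}C&0\\0&B\end{bmatrix}\right)\right\}.\tag{15}$$

*A minimizer is (13) with $M=B+E'$, where $E'$ is the matrix (10) for $N=eI_p$, $U=W$, $V=I_p$ and $D=-B$.*

Any other lower bound $A\succeq L$ with $L([1,r])\preceq A_0$ is handled by applying the theorem to $A-L$.

## 4. The solution of Problem II

We first put the description of $S_E$ in [16] into a convenient form. The matrices $\Pi=X^+X$ and $\Pi_0=\Pi-X_2^+X_2$ are orthogonal projectors. As $A$ runs over the symmetric matrices with leading block $A_0$, the product $X^TAX$ runs over the symmetric $M$ with

$$\Pi M\Pi=M,\qquad\Pi_0M\Pi_0=\Pi_0X_1^TA_0X_1\Pi_0.$$

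Indeed, these conditions say that $M$ defines a symmetric form on the range of $X$ which agrees with $A_0$ on the intersection of that range with $\operatorname{span}(e_1,\dots,e_r)$. Two such forms have a common extension, as one sees in a basis adapted to the two subspaces. Projecting $B$ orthogonally onto this affine set gives

$$B_*=\Pi B\Pi+\Pi_0(X_1^TA_0X_1-B)\Pi_0,\tag{16}$$

and $S_E=\{A\in\mathrm{SR}^{n\times n}:A([1,r])=A_0,\ X^TAX=B_*\}$.

Consequently $S_E=\tilde A+\mathcal E$, where $\mathcal E$ is the set of all symmetric solutions of system (a) for

$$U=\begin{bmatrix}I_r\\0\end{bmatrix},\qquad V=X,\qquad C=A_0-\tilde A([1,r]),\qquad D=B_*-X^T\tilde AX.\tag{17}$$

For the sake of an induction, we allow any data $(U,V,C,D)$ with $\mathcal E\ne\emptyset$. Let $\mathcal U,\mathcal V$ be the ranges of $U,V$, and let $d=\min_{E\in\mathcal E}\|E\|$.

*The minimum.* Put

$$\Gamma_c=\begin{bmatrix}U^TU&sU^TV\\sV^TU&V^TV\end{bmatrix},\qquad\Delta=\begin{bmatrix}C&0\\0&-D\end{bmatrix}.$$

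For $t\ge0$, Theorem 1 with $N=tI$ shows that $d\le t$ if and only if

$$t\Gamma_c\pm c\Delta\succeq0\qquad(0\le c\le1).\tag{18}$$

For $c>0$, the kernel of $\Gamma_c\succeq0$ is $\ker U\times\ker V$. It lies in $\ker\Delta$ because $\mathcal E\neq\emptyset$. Hence

$$d=\sup_{0<c\le1}c\,\rho(\Gamma_c^+\Delta).\tag{19}$$

For the data (17) with $C=0$, a Schur complement turns (18) into
$$\pm D\preceq t(cX_1^TX_1+c^{-1}X_2^TX_2)\qquad(0<c\le1).$$
The matrix in parentheses has kernel $\ker X\subseteq\ker D$, so (1) follows.

We also need a scalar form of (18). Write $x=Uu$, $y=Vv$ and $\delta=u^TCu-v^TDv$. Since $v$ may be replaced by $-v$, condition (18) says that
$$t(\|x\|^2+\|y\|^2)+2t\,x^Ty\sin\phi+\delta\cos\phi\ge0$$
for all $u,v,\phi$. Minimizing over $\phi$, we find that $d\le t$ if and only if

$$|u^TCu-v^TDv|\le t\,\|x+y\|\,\|x-y\|\qquad\text{for all }u,v.\tag{20}$$

*Extremal pairs.* Suppose that $d>0$. Call a pair of unit vectors $f,g\in\mathcal U+\mathcal V$ *admissible* if, for some real $\theta$,

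$$x=f\cos\theta+g\sin\theta\in\mathcal U,\qquad y=f\cos\theta-g\sin\theta\in\mathcal V.$$

The admissible pairs form a nonempty compact set, which is invariant under $g\mapsto-g$.

For an admissible pair, $f^TEg$ has the same value for every $E\in\mathcal E$. If $\sin\theta\cos\theta\ne0$, this follows from
$$x^TEx-y^TEy=4\sin\theta\cos\theta\,f^TEg.$$
Otherwise one of $f,g$ lies in $\mathcal U\cap\mathcal V$. Splitting the other into a vector of $\mathcal U$ and a vector of $\mathcal V$ then expresses $f^TEg$ through $C$ and $D$.

Let $d_*$ be the maximum of this value over all admissible pairs. Clearly $0\le d_*\le d$. For any $x=Uu$, $y=Vv$ and $E\in\mathcal E$, we have $\delta=(x+y)^TE(x-y)$. This vanishes if $x=\pm y$. Otherwise the normalized vectors $x+y$ and $x-y$ form an admissible pair. Hence (20) holds with $t=d_*$, and so $d_*=d$. We call an admissible pair with value $d$ *extremal*.

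An extremal pair is found as follows.

- Suppose the supremum (19) is attained at $c$. Take an eigenvector $(u,v)$ of $c\Gamma_c^+\Delta$ for an eigenvalue $\pm d$. Then $\delta\ne0$ and equality holds in (20) with $t=d$. Normalizing $x+y$ and $\operatorname{sign}(\delta)(x-y)$ gives an extremal pair.
- Suppose it is not attained. An extremal pair with $\sin\theta\cos\theta\ne0$ would give equality in (20) with $\delta\neq0$, and hence attainment in (19). So one vector of the pair lies in $\mathcal U\cap\mathcal V$. We may therefore take a leading pair of singular vectors of the known bilinear form $f^TEg$ on $(\mathcal U\cap\mathcal V)\times(\mathcal U+\mathcal V)$.

*Deflation.* Fix an extremal pair $f,g$. If $E\in\mathcal E$ and $\|E\|=d$, then $f^TEg=d$ forces $Eg=df$ and $Ef=dg$. Let $P_\pm$ be the orthogonal projector onto the span of $f\pm g$, which is zero if that vector vanishes. Since $f+g\perp f-g$, the matrices

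$$E_1=d(P_+-P_-),\qquad P=I-P_+-P_-\tag{21}$$

satisfy $E=E_1+PEP$. Let $\mathcal E'$ be the set of symmetric solutions of (a) for the new data

$$U'=PU,\quad V'=PV,\quad C'=C-U^TE_1U,\quad D'=D-V^TE_1V.\tag{22}$$

Then $PEP\in\mathcal E'$, so $\mathcal E'$ is nonempty and its least norm is at most $d$. Conversely, $E_1+PE'P\in\mathcal E$ for every $E'\in\mathcal E'$. Thus the members of $\mathcal E$ of norm $d$ are exactly the matrices

$$E_1+E',\qquad E'\in\mathcal E',\quad E'=PE'P,\quad\|E'\|\le d.\tag{23}$$

Call a member of $\mathcal E$ *strict* if its nonincreasing list of singular values is lexicographically least. We prove by induction on $\dim(\mathcal U+\mathcal V)$ that there is exactly one strict member.

If $d=0$, it is the zero matrix. This covers dimension zero. If $d>0$, the passage to (22) lowers the dimension, because $f,g\in\mathcal U+\mathcal V$. So $\mathcal E'$ has a unique strict member $\hat E'$, and $\|\hat E'\|\le d$. The matrix $P\hat E'P$ also belongs to $\mathcal E'$, and its singular values do not exceed those of $\hat E'$. Hence $\hat E'=P\hat E'P$.

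The singular values of (23) consist of $d$, repeated $\operatorname{rank}E_1$ times, followed by the $n-\operatorname{rank}E_1$ largest singular values of $E'$. The remaining singular values of $E'$ are zero. Therefore $E_1+\hat E'$ is the unique strict member of $\mathcal E$.

For the data (17), $\dim(\mathcal U+\mathcal V)=r+\operatorname{rank}X_2$. This completes the proof of our main result.

**Theorem 3.** *Let $X\in\mathbb R^{n\times p}$, and let $B$, $A_0$, $\tilde A$ be symmetric. The minimum in Problem II is given by (19) with the data (17), and by (1) if $\tilde A([1,r])=A_0$.*

*There is exactly one minimizer $\hat A$ for which the singular values of $\hat A-\tilde A$ are lexicographically least. It is*

$$\hat A=\tilde A+E_1+\dots+E_m,\qquad m\le r+\operatorname{rank}X_2,\tag{24}$$

*where the $E_j$ are obtained by repeating (21) and (22) until $d=0$. They have rank at most two, mutually orthogonal ranges and nonincreasing norms.*

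Theorem 1 also decides whether an update can meet prescribed bounds. In the two corollaries, $U$ is as in (17) and $Z(\tau)=[\tau^{1/2}U,\ \tau^{-1/2}X]$.

**Corollary 1.** *Let $L\preceq R$ be symmetric. There is an $A\in S_E$ with $L\preceq A\preceq R$ if and only if*

$$Z(1)^TRZ(1)-Z(\tau)^TLZ(\tau)\succeq\operatorname{diag}\big((1-\tau)A_0,\ (1-\tau^{-1})B_*\big)\quad\text{for all }\tau>0.\tag{25}$$

*One such matrix is $A=\frac12(L+R)+E$, where $E$ is (6) for $N=\frac12(R-L)$ and the data (17) with $\frac12(L+R)$ in place of $\tilde A$.*

**Proof.** Apply Theorem 1 to these data. For $|c|<1$, congruence by $\operatorname{diag}\big(\sqrt{2/(1-c)}\,I,\sqrt{2/(1+c)}\,I\big)$ turns $\Psi(c)\succeq0$ into (25) with $\tau=(1+c)/(1-c)$. The endpoints $c=\pm1$ follow by continuity. ∎

For positive definite $\tilde A$, the relative change $\|\tilde A^{-1/2}(A-\tilde A)\tilde A^{-1/2}\|$ is the spectral-norm counterpart of the objective in [3]. The proof of Theorem 3 minimizes it over $S_E$ when $U,V$ are replaced by $\tilde A^{1/2}U,\tilde A^{1/2}X$, with $C,D$ unchanged. Let $\tilde d$ be the resulting value (19).

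**Corollary 2.** *The set $S_E$ contains a positive semidefinite matrix if and only if $A_0\succeq0$ and $B_*\succeq0$. Assume this, and let $\tilde A$ be positive definite. Then the least relative change over the positive semidefinite members of $S_E$ is $\tilde d$ if $\tilde d\le1$. Otherwise it is $\mu-1$, where $\mu$ is the least nonnegative number such that*

$$\mu\,Z(1)^T\tilde AZ(1)\succeq\operatorname{diag}\big((1-\tau)A_0,\ (1-\tau^{-1})B_*\big)\quad\text{for all }\tau>0.$$

**Proof.** The two conditions are clearly necessary. They are sufficient because $M=B_*$ then satisfies (12), so (13) applies.

If $\tilde d\le1$, every minimizer over $S_E$ satisfies $A\succeq(1-\tilde d)\tilde A\succeq0$. If $\tilde d>1$, the relative change of a positive semidefinite $A\in S_E$ exceeds $1$, and so it equals $\lambda_{\max}(\tilde A^{-1}A)-1$. Corollary 1 with $L=0$ and $R=\mu\tilde A$ then gives the minimum and a minimizer. ∎

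**Remark 1.** Adding $A\succeq0$ to the *unweighted* Problem II leads to three Löwner bounds, and we do not solve that problem in general. Testing the bounds in pairs is not enough. To see this, take $n=3$, $r=1$, $X=[e_2,e_3]$, $A_0=0$ and $B=0$, so that $A\in S_E$ is determined by its off-diagonal block $w\in\mathbb R^2$. Each of the bounds

$$A\preceq\begin{bmatrix}1&a^T\\a&I\end{bmatrix},\qquad A\succeq\begin{bmatrix}-1&a^T\\a&-I\end{bmatrix}$$

says that $\|w-a\|\le1$. Three such discs, centred at the vertices of an equilateral triangle of side $2$, meet pairwise but have no common point.

## 5. Numerical examples

Theorem 3 leads to the following procedure for Problem II.

**Algorithm 1.**

1. Form $B_*$ by (16) and $U,V,C,D$ by (17). Set $\hat A=\tilde A$.
2. Compute $d$ by (19). If $d=0$, return $\hat A$.
3. Find an extremal pair $f,g$ as in Section 4.
4. Form $E_1$ and $P$ by (21), and add $E_1$ to $\hat A$.
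5. Replace the data by (22) and return to step 2.

The examples can be checked by hand.

**Example 1** (Problem II). Let $n=4$, $r=p=2$, $\tilde A=11I_4$, $A_0=11I_2$, and

$$X_1=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad X_2=I_2,\qquad B=\begin{bmatrix}187&50\\50&22\end{bmatrix}.$$

Here $B_*=B$, and $D$ has zero diagonal and off-diagonal entries $50$. Formula (1) gives

$$d=\max_{0<c\le1}\frac{50}{\sqrt{16c^2+17+c^{-2}}}=10,$$

attained at $c=\frac12$. The eigenvectors with $v=(1,\pm2)^T$ yield two extremal pairs that together span $\mathbb R^4$, so the minimizer is unique. This minimizer $\hat A$ and the Frobenius solution $A_F$ of [16] are

$$\hat A=\begin{bmatrix}11&0&0&10\\0&11&10&0\\0&10&11&0\\10&0&0&11\end{bmatrix},\qquad A_F=11I_4+\frac{25}9\begin{bmatrix}0&0&0&4\\0&0&1&0\\0&1&0&1\\4&0&1&0\end{bmatrix}.$$

The eigenvalues of $\hat A$ are $1$ and $21$. By contrast, $\|A_F-\tilde A\|=\frac{25}9\sqrt{9+\sqrt{65}}\approx11.474$, and $A_F$ has an eigenvalue near $-0.474$. Thus $\hat A$ can serve as a mass matrix and $A_F$ cannot.

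**Remark 2.** The gap in Example 1 can be made arbitrarily large by using the classical unboundedness of triangular truncation. Let $n=2r$, $p=r$, $X_2=I$ and $X_1=\operatorname{diag}(\gamma_i)$ with $\gamma_i=\omega^{r+1-i}$. Let $H$ have zero diagonal and off-diagonal entries $h_{ij}=1/(j-i)$. Take $\tilde A=4I$, $A_0=4I$ and
$$B=4X^TX+X_1H+H^TX_1.$$

The symmetric correction with zero diagonal blocks and upper right block $H$ is feasible. Hilbert's inequality gives $d\le\|H\|\le\pi$, so $\hat A$ is positive definite.

By Lagrange multipliers, the upper right block of $A_F-\tilde A$ has entries
$$\frac{\gamma_i(\gamma_i-\gamma_j)h_{ij}}{1+\gamma_i^2+\gamma_j^2}.$$
As $\omega\to\infty$, it tends to the strictly upper triangular part of $H$. Testing with the vector of ones shows that this limit has norm at least $\ln r-1$. Hence $\|A_F-\tilde A\|/d$ is unbounded over this family.

**Example 2** (Problem I). Let $X=I_2$, $r=1$, $A_0=1$ and $B=\begin{bmatrix}1&5\\5&4\end{bmatrix}$. Then $W=e_1$ and $C=0$, and (14) reduces to
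$$(t+c^{-1})(t+4c)\ge25\qquad(0<c\le1).$$
The left side is least at $c=\frac12$, so $e=3$. This value is attained by $A=\begin{bmatrix}1&2\\2&4\end{bmatrix}$. The endpoint $c=1$ alone gives only the lower bound $-\lambda_{\min}(B)\approx2.720$, so the parameter in (15) cannot be dispensed with.

## References

[1] B. Adhikari, R. Alam, Structured mapping problems for linearly structured matrices, arXiv:1309.2522.

[2] T. Ando, Structure of operators with numerical radius one, Acta Sci. Math. (Szeged) 34 (1973) 11–15.

[3] A. Berman, E.J. Nagy, Improvement of a large analytical model using test data, AIAA J. 21 (1983) 1168–1173.

[4] C. Davis, W.M. Kahan, H.F. Weinberger, Norm-preserving dilations and their applications to optimal error bounds, SIAM J. Numer. Anal. 19 (1982) 445–469.

[5] J.C. Engwerda, A.C.M. Ran, A.L. Rijkeboer, Necessary and sufficient conditions for the existence of a positive definite solution of the matrix equation $X+A^*X^{-1}A=Q$, Linear Algebra Appl. 186 (1993) 255–275.

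[6] U. Haagerup, M. Musat, The Effros–Ruan conjecture for bilinear forms on $C^*$-algebras, Invent. Math. 174 (2008) 139–163.

[7] P.R. Halmos, Positive approximants of operators, Indiana Univ. Math. J. 21 (1972) 951–960.

[8] Z. Li, L.-H. Lim, Generalized matrix nearness problems, SIAM J. Matrix Anal. Appl. 44 (2023) 1709–1730.

[9] A.-P. Liao, Y. Lei, S.-F. Yuan, The matrix nearness problem for symmetric matrices associated with the matrix equation $[A^TXA,B^TXB]=[C,D]$, Linear Algebra Appl. 418 (2006) 939–954.

[10] B. Meini, Efficient computation of the extreme solutions of $X+A^*X^{-1}A=Q$ and $X-A^*X^{-1}A=Q$, Math. Comp. 71 (2002) 1189–1204.

[11] V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

[12] G. Pisier, D. Shlyakhtenko, Grothendieck's theorem for operator spaces, Invent. Math. 150 (2002) 185–217.

[13] R.T. Wang, C.-K. Li, L.-H. Lim, Generalized matrix nearness problems II, arXiv:2605.30181.

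[14] M.M. Wolf, D. Pérez-García, C. Fernández, Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory, Phys. Rev. Lett. 103 (2009) 230402.

[15] N.J. Young, The Nevanlinna–Pick problem for matrix-valued functions, J. Operator Theory 15 (1986) 239–265.

[16] Y. Yuan, H. Dai, The nearness problems for symmetric matrix with a submatrix constraint, J. Comput. Appl. Math. 213 (2008) 224–231.

[17] K. Ziętak, Strict approximation of matrices, SIAM J. Matrix Anal. Appl. 16 (1995) 232–234.
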